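\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=166mm,top=25mm,bottom=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\MIp}{\mathrm{MI}_{\mathrm{pow}}}
\newcommand{\MIl}{\mathrm{MI}_{\mathrm{log}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\pa}{\boldsymbol\theta}
\newcommand{\D}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

{\raggedright\LARGE\bfseries
Beyond Annuli:\\
A Mass-Coordinate Proof of Local Likelihood Scaling\par}
\medskip
\noindent Claude. Autonomous unpublished manuscript

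\bigskip
\noindent
A likelihood of power-log order near a point adds its two exponents to the small-ball exponents of the prior. This theorem of Xu, He and Moka needs neither a prior density nor regular variation. We give a short proof of the full statement. Each point is labelled by the mass of the closed ball that just reaches it, and the likelihood is integrated in this coordinate. One two-sided inequality, used twice, replaces the five annular estimates of the original proof. The same inequality proves their theorem that the Power Mass Index is discontinuous under KL convergence, with explicit densities and convergence in both KL directions.

\section{Introduction}

Xu, He and Moka \cite{xhm} describe a probability measure near a point $\pa$ by two \emph{Mass Indices}. These encode the exponents $a$ and $b$ when balls of radius $r$ about $\pa$ have mass $r^a(\log(1/r))^{b+o(1)}$. Their main theorem on Bayesian updating, \emph{local likelihood scaling}, says that a likelihood of order $r^\gamma(\log(1/r))^\beta$ at distance $r$ from $\pa$ turns $(a,b)$ into $(a+\gamma,b+\beta)$. The first shift needs only that the mass is $r^{a+o(1)}$, and super-polynomial decay is preserved.

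The difficulty is that the hypotheses control balls only loosely. The prior may charge spheres, and it may vanish on annuli whose ratio of radii is arbitrarily large. The proof in \cite{xhm} therefore makes five separate estimates. Three sums over infinitely many annuli give the power upper bound, the logarithmic upper bound and the super-polynomial case. The two lower bounds remove inner balls, of radii $r^s$ and $r(\log(1/r))^{-K}$, with $s$ and $K$ tuned against the error exponents.

We avoid these decompositions by using the \emph{mass coordinate}
\[
P(\vartheta)=\pi_0\{x:\|x-\pa\|\le\|\vartheta-\pa\|\}
\]
of the prior $\pi_0$. Conditionally on a ball of mass $m$, this variable lies, in stochastic order, between a uniform variable on $(0,m)$ and the constant $m$. For $c>-1$, the integral of $P^c$ over the ball is therefore between $m^{1+c}$ and $m^{1+c}/(1+c)$, \emph{whatever the prior}. The hypotheses say that the likelihood is $P^{\gamma/a+o(1)}$, so the posterior mass is $m^{1+\gamma/a+o(1)}$. This gives the upper and lower bounds together, for either sign of $\gamma$, and the super-polynomial case is $c=0$. Keeping a logarithm in the same calculation gives the second exponent (Theorem~\ref{thm:main}).

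We also prove the two principal results of \cite{xhm} on approximation. Discontinuity under KL convergence follows by using a truncated power of $P$ as a density (Theorem~\ref{thm:kl}). The directional comparison by local divergences (Theorem~\ref{thm:dir}) is included for completeness, and there we only condense the original argument. No result of \cite{xhm} is assumed.

\section{Related work}

\paragraph{Local mass.}
The Mass Indices, the local divergence of Section~\ref{sec:rekl} and the three theorems come from \cite{xhm}, which contains the only earlier proofs we know. The idea of raising small-ball masses to a power inside a shrinking ball, used in Theorem~\ref{thm:kl}, is also theirs. They carry it out by conditioning on the ball, transforming the radial law, restoring the angular law by disintegration, and bounding KL through a quantile coupling and data processing. Here an explicit density and Jensen's inequality suffice. The Jensen step is the usual comparison of KL with a R\'enyi divergence \cite{veh}.

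\paragraph{Orders of functions.}
The integral of a power-log function is an elementary case of Karamata's theorem \cite[Proposition~1.5.8]{bgt}. Cadena and Kratz \cite{ck} and Cadena, Kratz and Omey \cite{cko} extend that theorem to functions whose exponents are known only up to $o(1)$. Our handling of these errors is the same as in \cite[Lemma~2.8 and Proposition~2.10]{cko}, where the integrator is Lebesgue measure. The mass coordinate makes this calculation available for an irregular prior.

\paragraph{Probability integral transforms.}
Lemma~\ref{lem:key} is classical in substance. It rests on the fact that a $p$-value is stochastically at least uniform \cite[Section~3.3]{lr}. A discrete form is the estimate behind the Abel--Dini theorem on remainders of series \cite{knopp}. Related treatments of discontinuous distribution functions occur in work on Stieltjes substitution \cite{ft} and on Hardy's inequality \cite{kw}. Our contribution is to reduce the theorems of \cite{xhm} to this inequality, which we prove in full.

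\section{Preliminaries}

\paragraph{Notation.}
Fix $\pa\in\Theta=\R^d$. For a Borel probability measure $p$, write
\[
R(\vartheta)=\|\vartheta-\pa\|,\qquad B_r=\{R<r\},\qquad m_p(r)=p(B_r),\qquad \ell(t)=\log(1/t),
\]
and let $B_\infty=\Theta$. The symbols $O$, $\Omega$ and $\asymp$ indicate eventual bounds from above, from below and from both sides, up to positive constants. When $g$ tends to $0$ or $\infty$, the formula $f=h\,g^{c+o(1)}$ means $\log(f/h)/\log g\to c$. Equivalently, for every $\varepsilon>0$, the function $f$ is eventually between constant positive multiples of $hg^{c-\varepsilon}$ and $hg^{c+\varepsilon}$. ``Between'' always allows either order of the endpoints. As usual, $\KL(q\|p)=\int\log(\mathrm dq/\mathrm dp)\dd q$ if $q\ll p$, and $\KL(q\|p)=\infty$ otherwise.

\paragraph{Problem formulation.}
Let $\pi_0$ be a prior and let $L=L(\cdot\mid\D)\ge0$ be the measurable likelihood of fixed data $\D$. Put $Z_\D=\int L\dd\pi_0$. If $0<Z_\D<\infty$, the posterior is $\pi_\D(E)=Z_\D^{-1}\int_EL\dd\pi_0$. The task is to find the order of $\pi_\D(B_r)$ as $r\downarrow0$.

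\section{The mass-coordinate framework}

\subsection{Mass Index: An exponent form}

\begin{definition}[Mass Indices \cite{xhm}]
With all bounds taken as $r\downarrow0$, the Power Mass Index is
\[
\MIp(p,\pa)=d\inf\{\eta>0:m_p(r)=O(r^{1/\eta})\}
=d\sup\{\eta>0:m_p(r)=\Omega(r^{1/\eta})\},
\]
provided the two expressions agree. Here $\inf\varnothing=\infty$ and $\sup\varnothing=0$. If this index is $d/a$ with $0<a<\infty$, the Logarithmic Mass Index is
\[
\MIl(p,\pa)=\inf\{\eta\in\R:m_p(r)=O(r^a\ell(r)^\eta)\}
=\sup\{\eta\in\R:m_p(r)=\Omega(r^a\ell(r)^\eta)\},
\]
under the same proviso, now with $\sup\varnothing=-\infty$.
\end{definition}

A finite power index forces $m_p(r)\to0$, so $p(\{\pa\})=0$. If some ball $B_r$ is null, the power index is $0$. If instead $0<m_p(r)\to0$, then for $\delta\in[0,\infty)$ and $b\in\R$,
\begin{align}
\MIp(p,\pa)=d\delta&\iff r=m_p(r)^{\delta+o(1)},\label{eq:pow}\\
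\MIl(p,\pa)=b&\iff m_p(r)=r^a\ell(r)^{b+o(1)},\label{eq:log}
\end{align}
where \eqref{eq:log} presupposes power index $d/a$. These restate the definition. Indeed, a small change of $\eta$ absorbs any constant. So the left side of \eqref{eq:pow} says that eventually $m_p(r)^\eta\le r$ for each $\eta>\delta$, and eventually $m_p(r)^\eta\ge r$ for each $\eta<\delta$, the latter being automatic for $\eta\le0$. Likewise, both sides of \eqref{eq:log} say that the $O$-bound holds for each $\eta>b$ and the $\Omega$-bound for each $\eta<b$.

\subsection{Mass coordinate: A distribution-free integral}

\begin{definition}[Mass coordinate]
The mass coordinate of $p$ is $P(\vartheta)=p\{x:R(x)\le R(\vartheta)\}$.
\end{definition}

It is a non-decreasing function of $R$, hence measurable. Inclusion of balls gives
\begin{equation}\label{eq:sandwich}
m_p(R)\le P\le m_p(2R)\qquad\text{on }\Theta\setminus\{\pa\}.
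\end{equation}

\begin{lemma}[Integration in the mass coordinate]\label{lem:key}
For any probability measure $p$, we have $P>0$ almost surely. Write $m=m_p(r)$.

\textnormal{(i)} Let $r\in(0,\infty]$ with $m>0$, and let $\varphi:(0,m]\to[0,\infty)$ be monotone. Then
\[
\int_{B_r}\varphi(P)\dd p\quad\text{lies between}\quad m\varphi(m)\quad\text{and}\quad\int_0^m\varphi(u)\dd u.
\]

\textnormal{(ii)} If $0<m_p(r)\to0$, then for every $c>-1$ and $\lambda\in\R$,
\[
\int_{B_r}P^c\ell(P)^\lambda\dd p\asymp m^{1+c}\ell(m)^\lambda,\qquad r\downarrow0.
\]
\end{lemma}

The lemma allows mass on spheres. Example~\ref{ex:gaps} shows why $P$ must then be defined with closed balls.

\subsection{Why KL convergence misses the index}

By the lemma, a density proportional to $P^c$ near $\pa$ raises small-ball masses to the power $1+c$. This change can be confined to a set of arbitrarily small probability.

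\begin{theorem}[{KL discontinuity; \cite[Theorem~4.4]{xhm}}]\label{thm:kl}
Let $0<\MIp(p,\pa)<\infty$ and $\kappa\in(0,\infty)$. Put $c=\MIp(p,\pa)/\kappa-1$. For each $n\ge1$, the formula
\[
\frac{\mathrm dq_n}{\mathrm dp}\propto\min\{1,nP\}^c
\]
defines a probability measure with $\MIp(q_n,\pa)=\kappa$, and
\[
\KL(q_n\|p)+\KL(p\|q_n)=O(1/n).
\]
Hence, among measures of positive finite power index, that index fails to be sequentially continuous at $p$ under KL convergence.
\end{theorem}

\paragraph{Interpretation.}
The statement in \cite{xhm} asks only for $\KL(q_n\|p)\to0$. The present form shows that symmetrising KL does not restore continuity.

\section{Posterior mass in the mass coordinate}

All proofs are given in Appendix~\ref{app:proofs}.

\subsection{Bayesian updating}

\begin{assumption}[Proper posterior]\label{as:post}
We have $0<Z_\D<\infty$.
\end{assumption}

\begin{assumption}[Finite prior index]\label{as:prior}
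The index $\MIp(\pi_0,\pa)$ exists and belongs to $[0,\infty)$.
\end{assumption}

\begin{theorem}[{Local likelihood scaling; \cite[Theorem~5.1]{xhm}}]\label{thm:main}
Let Assumptions~\ref{as:post} and~\ref{as:prior} hold, and let $\gamma,\beta\in\R$. Suppose that $L\asymp R^\gamma\ell(R)^\beta$ on a punctured neighbourhood of $\pa$.

\textnormal{(i)} If $\MIp(\pi_0,\pa)=d/a$ with $0<a<\infty$ and $a+\gamma>0$, then $\MIp(\pi_\D,\pa)$ exists and
\[
\frac1{\MIp(\pi_\D,\pa)}=\frac1{\MIp(\pi_0,\pa)}+\frac\gamma d.
\]
If in addition $\MIl(\pi_0,\pa)=b\in\R$, then $\MIl(\pi_\D,\pa)$ exists and equals $b+\beta$.

\textnormal{(ii)} A prior of power index $0$ gives a posterior of power index $0$.
\end{theorem}

\paragraph{Interpretation.}
Write $\MIp(\pi_0,\pa)=d\delta$. Unless the prior vanishes on a ball about $\pa$, both power statements come from the single relation
\begin{equation}\label{eq:master}
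\pi_\D(B_r)=\pi_0(B_r)^{1+\gamma\delta+o(1)}.
\end{equation}
At $\delta=0$ this says more than part~(ii): the logarithms of the prior and posterior masses are asymptotically equal.

\subsection{Directional comparison by local divergences}\label{sec:rekl}

Fix $\alpha\in(0,1)$ and let $f_\alpha(x)=(\alpha x+1-\alpha-x^\alpha)/(1-\alpha)$. Let $q=\rho\,p+q_\perp$ be the Lebesgue decomposition of $q$ relative to $p$. For $p(E)>0$, the normalised regularised extended KL divergence of \cite{xhm} is
\[
\overline D_\alpha^E(q\|p)=\frac1{p(E)}\left(\int_Ef_\alpha(\rho)\dd p+\frac\alpha{1-\alpha}\,q_\perp(E)\right).
\]

\begin{theorem}[{Directional comparison; \cite[Theorem~5.8]{xhm}}]\label{thm:dir}
Suppose that $p$ and $q$ charge every ball $B_r$ and that both power indices exist.

\textnormal{(i)} If $\limsup_{r\downarrow0}\overline D_\alpha^{B_r}(q\|p)<1$, the power indices agree. If $p$ also has a logarithmic index, then $q$ has the same one.

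\textnormal{(ii)} If $\limsup_{r\downarrow0}\overline D_\alpha^{B_r}(p\|q)<\infty$, then $\MIp(q,\pa)\ge\MIp(p,\pa)$. In the case of equality, $\MIl(q,\pa)\ge\MIl(p,\pa)$ whenever both sides exist.
\end{theorem}

\section{Conclusion}

In the mass coordinate, integrals of power-log functions over small balls have the same order as they would for a uniform variable. Local likelihood scaling then amounts to rewriting the likelihood in this coordinate, and KL discontinuity to choosing a density in it. As in \cite{xhm}, the scaling theorem leaves out the boundary $a+\gamma=0$. It corresponds here to $c=-1$, where $u^c$ ceases to be integrable at zero.

\appendix

\section{An Example}

\begin{example}[Atoms separated by long gaps]\label{ex:gaps}
Take $d=1$, $\pa=0$ and $r_k=e^{-k^2}$ for $k\ge0$. Let $p$ give mass $r_k-r_{k+1}$ to the point $r_k$. Then $m_p(r)=r_{k+1}$ for $r_{k+1}<r\le r_k$, so the power index is $1$. Since $P=R$ almost surely, Lemma~\ref{lem:key}(i) gives
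\[
\tfrac12m_p(r)^2\le\int_{B_r}R\dd p\le m_p(r)^2
\]
at every radius. The radial guess $r\,m_p(r)$ is too large at $r=r_k$ by a factor of at least $e^{2k+1}$. The lemma also fails if $P$ is replaced by the open-ball mass $m_p(R)$, because
\[
\int_{B_{r_k}}m_p(R)\dd p\le r_{k+1}r_{k+2}=o\bigl(m_p(r_k)^2\bigr).
\]
\end{example}

\section{Proofs}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Fix $u\ge0$. The set $\{P\le u\}$ is either empty or the union of an increasing sequence of closed balls about $\pa$, each of mass at most $u$. Hence $p(P\le u)\le u$. Taking $u=0$ shows that $P>0$ almost surely.

(i) We have $p(P\le u\mid B_r)\le u/m$, and $P\le m$ on $B_r$. Conditionally on $B_r$, the variable $P$ is therefore stochastically between a uniform variable on $(0,m)$ and the constant $m$. Take expectations of the monotone function $\varphi$ and multiply by $m$.

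(ii) For $\varphi(u)=u^c\ell(u)^\lambda$ we have $u\varphi'(u)/\varphi(u)=c-\lambda/\ell(u)$. Thus $\varphi$ is monotone near $0$, and $(u\varphi(u))'\sim(1+c)\varphi(u)$. Since $u\varphi(u)\to0$, integration gives $\int_0^m\varphi\asymp m\varphi(m)$. Both endpoints in (i) therefore have the stated order.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:kl}}

\begin{proof}
The hypotheses give $c>-1$ and $0<m_p(r)\to0$. Put $w_n=\min\{1,nP\}^c$ and $Z_n(s)=\int w_n^s\dd p$. If $sc>-1$, Lemma~\ref{lem:key}(i) with $r=\infty$ places $Z_n(s)$ between $1$ and
\[
\int_0^1\min\{1,nu\}^{sc}\dd u=1-\frac1n+\frac1{n(1+sc)}.
\]
So $0<Z_n(s)<\infty$ and $Z_n(s)=1+O(1/n)$. In particular, $q_n=w_np/Z_n(1)$ is a probability measure.

Fix $n$. Once $m_p(r)\le1/n$, we have $w_n=n^cP^c$ on $B_r$. Lemma~\ref{lem:key}(ii) gives $q_n(B_r)\asymp m_p(r)^{1+c}$, and then \eqref{eq:pow} gives $\MIp(q_n,\pa)=\MIp(p,\pa)/(1+c)=\kappa$.

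Choose $s>1$ with $sc>-1$. By Jensen's inequality,
\[
(s-1)\KL(q_n\|p)=\int\log\Bigl[\bigl(w_n/Z_n(1)\bigr)^{s-1}\Bigr]\dd q_n
\le\log\frac{Z_n(s)}{Z_n(1)^s}=O(1/n).
\]
For $s<0$ with $sc>-1$, Jensen's inequality under $p$ gives the same bound for $-s\KL(p\|q_n)=\int\log[(w_n/Z_n(1))^s]\dd p$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $m(r)=\pi_0(B_r)$ and $\MIp(\pi_0,\pa)=d\delta$, and set $c=\gamma\delta$. Then $c=\gamma/a>-1$ in case~(i), and $c=0$ in case~(ii). If some $B_r$ is null for the prior, it is null for the posterior, and both power indices are $0$. We may therefore assume $0<m(r)\to0$. Let $P$ be the mass coordinate of $\pi_0$. Asymptotic relations among $L$, $P$ and $R$ refer to $R\downarrow0$, so that $0<P\to0$. The point $\pa$ is null and does not affect any integral.

\smallskip\noindent\emph{Power index.}
By \eqref{eq:pow}, \eqref{eq:sandwich} and $\ell(2R)\sim\ell(R)$, we have $R=P^{\delta+o(1)}$. Hence
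\[
L=R^{\gamma+o(1)}=P^{c+o(1)}.
\]
For each $\varepsilon\in(0,1+c)$, this gives $P^{c+\varepsilon}\le L\le P^{c-\varepsilon}$ on a punctured ball. Integrating by Lemma~\ref{lem:key}(ii) yields
\[
\pi_\D(B_r)=m(r)^{1+c+o(1)},
\]
which is \eqref{eq:master}. By \eqref{eq:pow}, the posterior power index exists and equals $d\delta/(1+c)$. This is $d/(a+\gamma)$ in case~(i) and $0$ in case~(ii).

\smallskip\noindent\emph{Logarithmic index.}
In case~(i), let $\MIl(\pi_0,\pa)=b\in\R$. By \eqref{eq:log} and \eqref{eq:sandwich}, we have $P=R^a\ell(R)^{b+o(1)}$, and so $\ell(P)\asymp\ell(R)$. Since $ac=\gamma$,
\[
L\asymp R^\gamma\ell(R)^\beta=P^c\ell(P)^{\beta-cb+o(1)}.
\]
Apply Lemma~\ref{lem:key}(ii) with $\lambda=\beta-cb\pm\varepsilon$ for each $\varepsilon>0$, and substitute $m(r)=r^a\ell(r)^{b+o(1)}$:
\[
\pi_\D(B_r)=m(r)^{1+c}\,\ell(m(r))^{\beta-cb+o(1)}=r^{a+\gamma}\ell(r)^{b+\beta+o(1)}.
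\]
By \eqref{eq:log}, the posterior logarithmic index exists and equals $b+\beta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:dir}}

\begin{proof}
Let $x_r=q(B_r)/p(B_r)$. The conditional mean of $\rho$ on $B_r$ under $p$ is at most $x_r$. By concavity, that of $\rho^\alpha$ is at most $x_r^\alpha$. Collecting the linear and singular terms in the definition gives
\[
\overline D_\alpha^{B_r}(q\|p)
=\frac1{1-\alpha}\left(\alpha x_r+1-\alpha-\frac1{p(B_r)}\int_{B_r}\rho^\alpha\dd p\right)\ge f_\alpha(x_r).
\]
The function $f_\alpha$ tends to $1$ at zero and to $\infty$ at infinity. In case~(i), therefore, $m_q\asymp m_p$, and the two measures satisfy exactly the same $O$- and $\Omega$-bounds. In case~(ii), exchanging $p$ and $q$ in the display gives $m_p=O(m_q)$. Every $\Omega$-bound for $m_p$ then holds for $m_q$, and taking suprema proves both inequalities.
\end{proof}

\end{document}
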